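\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Risk Control Along an Arbitrary Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what risk-controlling prediction sets (RCPS) can guarantee when they are calibrated on $T$ steps of an arbitrary adapted process. Lee and Matni stated a calibration error of order $T^{-1/2}$ for this setting. We show that the statement fails in that generality, and replace it with two sharp results. First, chaining shows that the error of their algorithm is of order $\sqrt{\log((2+\kappa)/\delta)/T}$ at confidence $1-\delta$, where $\kappa$ depends on the noise and not on the dynamics. The dependence on $\kappa$ is optimal. Second, we construct a computable error bound that holds in finite samples for every adapted process. On mixing data it is asymptotically at most $z_{\delta/2}\,\sigma/\sqrt T$, where $z_{\delta/2}$ is a Gaussian quantile and $\sigma^2$ is the variance of the loss. No method with the same validity has a smaller constant, even on iid data.
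\end{abstract}

\section{Introduction}

A controller that acts on the forecasts of a learned model needs to know how wrong they may be. Conformal prediction, and its extension to monotone losses known as risk-controlling prediction sets (RCPS), enlarge each forecast to a set whose radius is tuned on calibration data. The resulting guarantees are well understood for iid data \cite{vovk,bates}. In control, however, the data are often one trajectory of a system that may be nonstationary, unstable or driven by feedback.

Lee and Matni \cite{lm} study this problem. Their most general result, \cite[Theorem 2]{lm}, concerns RCPS with weights $w$ on an arbitrary adapted process. For losses in $[0,1]$, it states that with probability $1-\delta$ the risk at the next step is at most $\eps+\gamma+\eta$. Here $\eps$ is the tolerance, $\eta$ measures how the next step differs from the past, and $\gamma=\|w\|_2\sqrt{8\log(1/\delta)}$ is the calibration error. They close by asking for one algorithm that does well on both iid and adversarial data.

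The proof of that theorem treats the selected radius as fixed, although it depends on the whole trajectory. Example~\ref{ex:walk} shows that the calibration error can in fact stay bounded away from zero. We therefore ask when their algorithm attains the stated rate, and what the best guarantee is under no assumptions. We answer both questions.

\begin{itemize}
\item Section~\ref{sec:chained} keeps the algorithm of \cite{lm} and proves $\gamma=O(\|w\|_2\sqrt{\log((2+\kappa)/\delta)})$, with a matching lower bound in $\kappa$. For Gaussian noise $\kappa$ is an absolute constant, even when the dynamics are explosive. See Theorem~\ref{thm:chained}.
\item Section~\ref{sec:anchored} contains our main result: a computable $\gamma$ that is valid for every adapted process, and a choice of radius for which $\gamma=0$. On mixing data the required margin is asymptotically at most $z_{\delta/2}\,\sigma\|w\|_2$. This is at most a quarter of the value stated in \cite{lm}, and the constant is optimal. See Theorems~\ref{thm:anchored} and~\ref{thm:lower}.
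\end{itemize}

\subsection{Related Work}

\paragraph{Conformal prediction along a trajectory.}
Split conformal prediction is approximately valid for stationary mixing data \cite{oliveira}, and Barber and Pananjady \cite{bp} sharpened the bound on its marginal coverage. These guarantees need mixing for their validity, whereas we use it only for efficiency. Online methods \cite{gibbs,liang} control the errors of a changing sequence of sets. We control the risk of one set predictor, chosen after the trajectory has been seen.

\paragraph{Uniform bounds for adapted data.}
Thresholds do not obey a uniform martingale law of large numbers \cite{rst}. Bounds based on sequential complexity \cite{km} are therefore vacuous here, and Example~\ref{ex:walk} exhibits this known obstruction at the radius that RCPS selects. The closest positive results are confidence bands for the average of the conditional distribution functions. The bands of Mineiro and Howard \cite{mh} are always valid. For smooth data their width is of order $\sqrt{\log T/T}$, and it also grows with the density bound and the magnitude of the threshold. The recent bands of Hultberg, Zachariah and Ribeiro \cite{hzr} also pay a logarithmic cost for uniformity on continuous iid data. Both constructions are uniform in time. We fix the horizon, as \cite{lm} does, remove the logarithm at the selected radius, and find the best constant.

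\paragraph{Finite-sample bounds with Gaussian constants.}
Confidence bounds for a mean can be valid in finite samples and still approach the Gaussian width. This is known for iid data \cite{am} and for data with a constant conditional mean \cite{mr,rm}. Our target is an average of varying conditional means at a data-dependent radius, and its optimal constant turns out to be different.

\section{Problem Formulation}

Let $Z_t=(x_t,y_t)$ take values in a standard Borel space and be adapted to a filtration $(\F_t)_{t\ge0}$. The motivating model is
\begin{equation}\label{eq:model}
y_t=f_\star(x_t)+\xi_t .
\end{equation}
A fixed predictor $\hat f$ defines nested sets $C_\lambda(x)$ for $\lambda\in[0,\infty]$. Write $\ell(z,\lambda)$ for the loss of $C_\lambda$ at $z=(x,y)$, and put $\ell_t(\lambda)=\ell(Z_t,\lambda)$. We assume that the loss is measurable, lies in $[0,1]$, is nonincreasing and right-continuous in $\lambda$, and tends to $\ell(z,\infty)=0$ as $\lambda\to\infty$. Losses in $[0,B]$ are covered by rescaling. The basic example is the miscoverage loss $\one\{|y-\hat f(x)|>\lambda\}$, where $|y-\hat f(x)|$ is called the score.

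Fix $\eps,\delta\in(0,1)$ and deterministic weights $w_1,\dots,w_T\ge0$ with sum one. Using regular conditional distributions, define
\[
r_t(\lambda)=\int\ell(z,\lambda)\,\PP(Z_t\in dz\mid\F_{t-1}),\qquad
\hat R=\sum_{t=1}^Tw_t\ell_t,\qquad \bar R=\sum_{t=1}^Tw_tr_t,\qquad \eta=r_{T+1}-\bar R .
\]
For $e>0$ let $\hat\lambda_e=\min\{\lambda:\hat R(\lambda)\le e\}$. The algorithm of \cite{lm} returns $\hat\lambda=\hat\lambda_\eps$. We evaluate these functions at a random radius by substitution, which agrees with the tangent sequence used in \cite{lm}.\footnote{One could instead read $\E[\ell_t(\hat\lambda)\mid Z_{1:t-1}]$ in \cite{lm} as averaging over $\hat\lambda$ too. The stated bound fails under this reading as well. Take $\eps=1/2$, uniform weights and even $T$. Let the first $T/2$ scores equal $1$, and let one fair coin decide whether all the others equal $0$ or $2$. In the second case these conditional expectations average to $3/4-1/(2T)$.}

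We call a radius $\lambda^\dagger$ and an error $\gamma^\dagger$, both possibly random, \emph{valid} if
\begin{equation}\label{eq:valid}
\PP\big(r_{T+1}(\lambda^\dagger)\le\eps+\gamma^\dagger+\eta(\lambda^\dagger)\big)
=\PP\big(\bar R(\lambda^\dagger)\le\eps+\gamma^\dagger\big)\ge1-\delta .
\end{equation}
This is the form of guarantee in \cite[Theorem 2]{lm}. Some term like $\eta$ is needed, because adaptedness places no restriction on the next step. Our subject is the error $\gamma^\dagger$.

\subsection{Notation}
Throughout, $\omega=\|w\|_2$ and $c=\|w\|_\infty$, so uniform weights have $\omega=T^{-1/2}$. We write $\E_{t-1}$ for expectation given $\F_{t-1}$. Martingales $M$ start at zero, have increments $\Delta M_t$, and have predictable variation $\langle M\rangle_t=\sum_{s\le t}\E_{s-1}(\Delta M_s)^2$. The standard normal distribution function is $\Phi$. We put $\bar\Phi=1-\Phi$ and define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$.

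\section{Chained Risk-Controlling Prediction Sets}\label{sec:chained}

This section analyzes the unmodified radius $\hat\lambda$. We first show how it can fail, and then identify a quantity that controls the failure.

\subsection{Preliminaries}

\begin{example}[Random walk with fading noise]\label{ex:walk}
Let $x_1=0$ and $y_t=x_{t+1}=x_t+5^{-t}\nu_t$, with $\nu_t$ iid uniform on $(0,1)$. Take $\hat f=0$, the miscoverage loss, the natural filtration and uniform weights. The scores increase, so $\hat\lambda=y_k$ with $k=\lceil(1-\eps)T\rceil$. For $t>k$ we have $r_t(\hat\lambda)=1$. For $t\le k$ we have $\hat\lambda\le x_t+5^{-t}(\nu_t+1/4)$, so $r_t(\hat\lambda)\ge3/4-\nu_t$. Hence, almost surely,
\[
\liminf_{T\to\infty}\bar R(\hat\lambda)\ge\eps+\frac{1-\eps}{4}.
\]
No error that tends to zero is valid for $\hat\lambda$, contrary to \cite[Theorem 2]{lm}.
\end{example}

The noise in this example occupies many scales. The next definition limits their number, and leaves the location of the scores free.

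\begin{definition}[Regular process]
The process is \emph{$\kappa$-regular} if there is a constant $h>0$ such that, for every $t\le T$, the function $r_t$ is almost surely $(1/h)$-Lipschitz and
$\E\int_0^\infty r_t(\lambda)(1-r_t(\lambda))\,d\lambda\le\kappa h$.
\end{definition}

\begin{example}[Arbitrary dynamics with iid noise]\label{ex:noise}
In \eqref{eq:model}, let $x_t$ be $\F_{t-1}$-measurable and let $\xi_t$ be independent of $\F_{t-1}$ with density $p_\xi$. Use the miscoverage loss. The score is $|e_t+\xi_t|$, where $e_t=f_\star(x_t)-\hat f(x_t)$ is predictable, so its conditional density is at most $2\|p_\xi\|_\infty$. The integral $\int r_t(1-r_t)$ is half the mean distance between two conditionally independent copies of the score. It is thus at most $\E|\xi_1-\xi_2|/2$, and the process is regular with
\[
\kappa=\|p_\xi\|_\infty\,\E|\xi_1-\xi_2| .
\]
This holds for every predictable sequence $e_t$. Gaussian noise of any positive variance gives $\kappa=\sqrt2/\pi$, and uniform noise gives $\kappa=1/3$.
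\end{example}

\begin{proposition}[Rosenthal--Burkholder inequality {\cite[Theorem 4.1]{pinelis}}]\label{prop:rb}
There is an absolute constant $C_0$ such that, for every real martingale $M$ and every $p\ge2$,
\[
\|M_T\|_{L^p}\le C_0\Big(\sqrt p\,\big\|\langle M\rangle_T^{1/2}\big\|_{L^p}+p\,\big\|\max_{t\le T}|\Delta M_t|\big\|_{L^p}\Big).
\]
\end{proposition}

\subsection{Results}

\begin{theorem}[Chained RCPS]\label{thm:chained}
\emph{(a)} There is an absolute constant $C$ such that, for every $\kappa$-regular process and all weights, with probability at least $1-\delta$,
\[
\sup_\lambda|\bar R(\lambda)-\hat R(\lambda)|\le\gamma:=C\|w\|_2\sqrt{\log\frac{2+\kappa}{\delta}} .
\]
In particular, $(\hat\lambda,\gamma)$ is valid.

\emph{(b)} Take the miscoverage loss and uniform weights. There is $c_\eps>0$ such that, whenever $\kappa$ and $T$ exceed a constant depending only on $\eps$, some $\kappa$-regular process satisfies
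\[
\PP\Big(\bar R(\hat\lambda)\ge\eps+c_\eps\min\big\{1,\sqrt{(\log\kappa)/T}\big\}\Big)\ge0.99 .
\]
\end{theorem}

Part (a) has no factor $\log T$ and no dependence on the range of the scores. It therefore covers the marginally stable and explosive systems that motivate \cite[Theorem 2]{lm}. In Example~\ref{ex:noise}, the map $e\mapsto\PP(|e+\xi_1|>\lambda)$ is $\|p_\xi\|_\infty$-Lipschitz. With probability $1-\delta$, the next step is then miscovered with conditional probability at most $\eps+\gamma+\|p_\xi\|_\infty\sum_tw_t|e_{T+1}-e_t|$.

The proof of (a) uses chaining with truncation, as in \cite{ossiander,vdg}. Those arguments count brackets. Here the number of cells is infinite, so we sum their variances instead. The construction in (b) adapts the binary search used for lower bounds in online learning \cite{bps,hrs}.

\begin{proof}[Proof of Theorem~\ref{thm:chained}(a)]
Rescale $\lambda$ so that $h=1$. Put $p=4+\log((2+\kappa)/\delta)$ and $d_t=r_t-\ell_t$. For $j\ge0$ let
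\[
v_j=2^{-j}\omega^2,\qquad \mathcal T_j=\{t:0<w_t\le\sqrt{v_j/p}\}.
\]
These sets decrease and are eventually empty. For integers $i\ge0$ and $j\ge1$ define
\[
M_{0,i}=\sum_{t\in\mathcal T_0}w_td_t(i),\qquad
M_{j,i}=\sum_{t\in\mathcal T_j}w_t\big(d_t(i2^{-j})-d_t((i+1)2^{-j})\big).
\]

Fix $\lambda<\infty$ and let $\pi_j=2^{-j}\lceil2^j\lambda\rceil$. If $t\in\mathcal T_j\setminus\mathcal T_{j+1}$, then monotonicity of $\ell_t$ and the Lipschitz property of $r_t$ give
\[
d_t(\lambda)\le d_t(\pi_j)+2^{-j}\le d_t(\pi_j)+\sqrt{2p}\,w_t/\omega .
\]
If $w_t>0$ and $t\notin\mathcal T_0$, then $|d_t(\lambda)|\le1\le\sqrt p\,w_t/\omega$. Multiply by $w_t$, sum over $t$, and telescope using $\pi_{j-1}-\pi_j\in\{0,2^{-j}\}$. Rounding down instead of up treats $-d_t(\lambda)$ in the same way. We obtain
\begin{equation}\label{eq:chain}
\sup_\lambda|\bar R(\lambda)-\hat R(\lambda)|\le\sqrt{2p}\,\omega+\sum_{j\ge0}\sup_i|M_{j,i}| .
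\end{equation}

Each increment of $M_{j,i}$ is, up to sign, $w_t$ times a conditionally centered $[0,1]$-valued variable. It is thus bounded by $\sqrt{v_j/p}$. For $j\ge1$ its conditional variance is at most $w_t^2(r_t(i2^{-j})-r_t((i+1)2^{-j}))$. For $j=0$ it is at most $w_t^2r_t(i)(1-r_t(i))$. On $[i,i+1]$ we have $r_t(1-r_t)\ge r_t(i+1)(1-r_t(i))$, so $\sum_ir_t(i)(1-r_t(i))\le1+\int r_t(1-r_t)$. For all $j\ge0$ it follows that
\[
\langle M_{j,i}\rangle\le v_j,\qquad\sum_i\E\langle M_{j,i}\rangle\le(1+\kappa)\omega^2 .
\]
For each of these martingales, $\E\langle M\rangle^{p/2}\le v_j^{p/2-1}\E\langle M\rangle$ and $\E\max_t|\Delta M_t|^p\le(v_j/p)^{p/2-1}\E\langle M\rangle$. Proposition~\ref{prop:rb} now yields
\[
\sum_i\E|M_{j,i}|^p\le(2C_0)^p(1+p)(pv_j)^{p/2}\,2^j(1+\kappa).
\]
By the choice of $p$, the $L^p$ norm of $\sup_i|M_{j,i}|$ is at most $2e^2C_0\sqrt p\,\omega\,2^{-j/4}$. So the right side of \eqref{eq:chain} has $L^p$ norm $O(\sqrt p\,\omega)$. By Markov's inequality, it exceeds $e$ times that norm with probability at most $e^{-p}\le\delta$. Finally, $p\le7\log((2+\kappa)/\delta)$.
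\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chained}(b)]
Let $\alpha=\min(\eps,1-\eps)/2$, $D=\lfloor\min(\log_4\kappa,\alpha T)\rfloor$ and $m=\lfloor\alpha T/D\rfloor\ge\alpha T/(2D)$. Start from $I_0=(0,1)$. In stage $j=1,\dots,D$, split $I_{j-1}$ into four open quarters, and draw $m$ independent scores uniformly from the union of the first and third. Let $G_j$ be $m/2$ minus the number of scores in the third quarter. Let $I_j$ be the second quarter if $G_j>0$, and the fourth otherwise. After stage $D$, draw the remaining scores independently and uniformly from $I_D$.

The scores lie in $[0,1]$ and have conditional densities at most $4^D\le\kappa$. The process is therefore $\kappa$-regular with $h=1/\kappa$. At most $\alpha T$ scores lie outside $I_D$, so $\hat\lambda\in I_D$. There are almost surely no ties, so $\hat R(\hat\lambda)\ge\eps-1/T$.

At every $\lambda\in I_D$, stage $j$ contributes exactly $G_j^+=\max(G_j,0)$ to $T(\bar R-\hat R)$. The $G_j$ are iid centered binomial variables. Khintchine's inequality gives $\E G_j^+\ge\sqrt m/8$, and $\operatorname{Var}(G_j^+)\le m/4$. By Chebyshev's inequality, $\sum_jG_j^+\ge D\sqrt m/16$ except with probability $64/D$. Conditionally on $I_D$, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} shows that the remaining scores contribute at least $-2\sqrt T$ at every $\lambda$, except with probability $2e^{-8}$. Outside these two events,
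\[
T(\bar R(\hat\lambda)-\eps)\ge\tfrac1{16}\sqrt{\alpha DT/2}-2\sqrt T-1 .
\]
The claim follows once $D$ is large enough in terms of $\eps$.
\end{proof}

\section{Anchored Risk-Controlling Prediction Sets}\label{sec:anchored}

Theorem~\ref{thm:chained} requires a bound on $\kappa$. We now drop every assumption on the process and compute the error from the trajectory. The idea is to guess the radius early and to spend almost all of the failure probability on this guess, which we call the anchor. A union bound is needed only for the difference between the anchor and the final radius. When the guess is good, that difference has small variance and the union bound costs a lower-order term.

\subsection{Preliminaries}

At the anchor we use a finite-sample form of the reflection principle. The proof follows Lindeberg's replacement method for martingales, as in \cite{bolthausen}.

\begin{proposition}[Reflection bound]\label{prop:reflect}
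If $M$ is a martingale with $|\Delta M_t|\le c$, then for all $x,v,h>0$,
\[
\PP(M_T\ge x,\ \langle M\rangle_T\le v)\le2\bar\Phi\Big(\frac{x}{\sqrt{v+c^2+h^2}}\Big)+\frac ch .
\]
\end{proposition}

\begin{proof}
Stop $M$ at the first $t$ with $M_t\ge x$ or $\langle M\rangle_{t+1}>v$, and keep the name $M$. Let
\[
A_t=v+c^2+h^2-\langle M\rangle_t\ge c^2+h^2,\qquad F(y,A)=2\Phi\big((y-x)/\sqrt A\big).
\]
On the event in question, $F(M_T,A_T)\ge1$. Put $s_t^2=A_{t-1}-A_t\le c^2$. For an independent standard normal $G$, we have $F(y,A_{t-1})=\E_GF(y+s_tG,A_t)$.

The variables $\Delta M_t$ and $s_tG$ have the same first two conditional moments. Their third absolute moments sum to at most $2.6\,cs_t^2$, and $|\partial_y^3F|\le0.8A^{-3/2}$. Since $A_t$ is predictable, Taylor's theorem gives
\[
\E_{t-1}F(M_t,A_t)-F(M_{t-1},A_{t-1})\le\frac c2s_t^2A_t^{-3/2}\le\frac c2\int_{A_t}^{A_{t-1}}(A-c^2)^{-3/2}\,dA .
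\]
The right sides sum to at most $c/h$. Thus $\E F(M_T,A_T)\le F(0,A_0)+c/h$.
\end{proof}

For the differences we use a simple version of a standard empirical Bernstein bound \cite{fgl}.

\begin{proposition}[Empirical Bernstein bound]\label{prop:eb}
Let $X_1,\dots,X_T$ be adapted with $|X_t|\le c$. Let $V=\sum_tX_t^2$ and $L\ge1$. With probability at least $1-Te^{-L}$,
\[
\sum_t(\E_{t-1}X_t-X_t)\le3\sqrt{LV}+2cL .
\]
\end{proposition}

\begin{proof}
Call the left side $D$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, successive conditioning gives $\E e^{sD-s^2V}\le1$ for $0<s\le1/(2c)$. With the stated probability, $D\le L/s+sV$ for all $s\in\{2^{-j}/c:1\le j\le T\}$. Take the largest such $s$ not exceeding $\sqrt{L/V}$. One exists because $V\le Tc^2$. Then $sV\le\sqrt{LV}$ and $L/s\le\max(2\sqrt{LV},2cL)$.
\end{proof}

To assess efficiency we use the notion of mixing adopted in \cite{lm}. It does not require stationarity.

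\begin{definition}[Mixing to $\Pi$]
The mixing coefficients of $(Z_t)_{t\ge1}$ relative to a distribution $\Pi$ are
\[
\beta(q)=\sup_{t\ge1}\E\big\|\PP(Z_{t+q}\in\cdot\mid Z_{1:t})-\Pi\big\|_{\mathrm{TV}} .
\]
\end{definition}

Let $U_1,U_2,\dots$ be iid uniform on $(0,1)$ and independent of the filtration. Put $Y_t=(Z_t,U_t)$, and write $\Pi f$ for the mean of $f$ under $\Pi\otimes\mathrm{Unif}(0,1)$. The next bound uses the martingale form of blocking \cite{yu,ad}.

\begin{proposition}[Relative deviations]\label{prop:mix}
Fix $N$ measurable functions with values in $[0,1]$, numbers $\alpha_1,\dots,\alpha_m\in[0,1]$, a number $s\in(0,1]$ and an integer $q\ge1$. There is a random variable $W\ge0$ such that, for each of these functions $f$,
\[
\Big|\sum_{t\le m}\alpha_t(f(Y_t)-\Pi f)\Big|\le sm\,\Pi f+W,\qquad
\E W\le\frac{q\log(2N+1)}s+2q+2m\beta(q).
\]
\end{proposition}

\begin{proof}
Let $\mu_t(f)=\E[f(Y_t)\mid Y_{1:t-q}]$, with no conditioning if $t\le q$. Then $|\mu_t(f)-\Pi f|\le\rho_t$, where $\rho_t=\|\PP(Z_t\in\cdot\mid Z_{1:t-q})-\Pi\|_{\mathrm{TV}}$ for $t>q$ and $\rho_t=1$ otherwise.

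Along a residue class $J\subseteq\{1,\dots,m\}$ modulo $q$, the terms $d_t=\alpha_t(f(Y_t)-\mu_t(f))$ are martingale differences. They satisfy $|d_t|\le1$ and have conditional variance at most $\mu_t(f)$. As $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\E\exp\Big(s\sum_{t\in J}(\pm d_t-s\mu_t(f))\Big)\le1 .
\]
Let $W_J$ be the maximum of zero and these $2N$ sums. Jensen's inequality gives $\E W_J\le\log(2N+1)/s$. Take $W=\sum_JW_J+2\sum_t\rho_t$.
\end{proof}

\subsection{Results}

Set $n=\lceil\sqrt T\rceil$, $K=\lfloor\log_2T\rfloor$, $\delta'=\delta/(4T^{1/4})$ and $L=\log(2T^2/\delta')$. The algorithm has three parts.

\paragraph{Anchor.} From the first $n$ observations compute
\[
a=\min\Big\{\lambda:\frac1n\sum_{t\le n}\ell_t(\lambda)\le\eps\Big\},\qquad
\hat\sigma^2=\frac1n\sum_{t\le n}(\ell_t(a)-\eps)^2+T^{-1/10}.
\]
The anchor is used until its variance budget runs out. That is, let $\theta_t=1$ if $t>n$ and $\sum_{n<s<t}w_s^2(\ell_s(a)-\eps)^2\le\hat\sigma^2\omega^2$, and let $\theta_t=0$ otherwise. Put
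\[
\gamma_0=\min\Big\{z_{(\delta-3\delta')/2}\sqrt{\hat\sigma^2\omega^2+c\omega\sqrt L+3(c/\delta')^2},\ \ \omega\sqrt{\tfrac12\log(2/\delta)}\Big\}.
\]

\paragraph{Grid.} Let $S_0=0$ and $S_t=\min\{\lambda:\ell_t(\lambda)\le U_t\}$, so that $\PP(S_t>\lambda\mid Z_t)=\ell_t(\lambda)$. For the miscoverage loss, $S_t$ is the score and no randomization occurs. Divide time into epochs $E_k=\{t\le T:2^k\le t<2^{k+1}\}$ for $0\le k\le K$. Given $\lambda$, let $\lambda_k$ be the largest of $S_0,\dots,S_{2^k-1}$ that does not exceed $\lambda$.

\paragraph{Error bound.} Define
\[
b_k(\lambda)=\sum_{t\in E_k}w_t\big(\ell_t(\lambda_k)-\ell_t(\lambda)\big),\qquad
V_k(\lambda)=\sum_{t\in E_k}w_t^2\big(\ell_t(\lambda_k)-\theta_t\ell_t(a)\big)^2,
\]
\[
\hat\gamma(\lambda)=\gamma_0+\sum_{k=0}^K\Big(b_k(\lambda)+3\sqrt{LV_k(\lambda)}+2cL\Big).
\]
Let $\tilde\lambda$ be the smallest $\lambda$ with $\hat R(\lambda)+\hat\gamma(\lambda)\le\eps$, or $\infty$ if there is none. The function $\hat R+\hat\gamma$ depends on $\lambda$ only through $\lambda_0,\dots,\lambda_K$, so it suffices to search over $S_0,\dots,S_T$.

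\medskip
The efficiency statements let $T\to\infty$ with the loss, $\eps$ and $\delta$ fixed. They refer to a distribution $\Pi$ with risk $R(\lambda)=\E_\Pi\ell(Z,\lambda)$, and they assume that
\begin{equation}\label{eq:eff}
R\text{ is continuous},\qquad R(0)>\eps,\qquad\|w\|_\infty=O(1/T).
\end{equation}
Then $\omega\asymp T^{-1/2}$. Choose $\lambda_\star$ with $R(\lambda_\star)=\eps$, and let $\sigma^2=\operatorname{Var}_\Pi\ell(Z,\lambda_\star)\le\eps(1-\eps)$.

\begin{theorem}[Anchored RCPS]\label{thm:anchored}
\emph{(a)} For every adapted process, every $T$ and all weights,
\[
\PP\big(\bar R(\lambda)\le\hat R(\lambda)+\hat\gamma(\lambda)\text{ for all }\lambda\big)\ge1-\delta .
\]
In particular, both $(\hat\lambda,\hat\gamma(\hat\lambda))$ and $(\tilde\lambda,0)$ are valid in the sense of \eqref{eq:valid}.

\emph{(b)} Suppose that \eqref{eq:eff} holds and that the process mixes to $\Pi$ with $\beta(q)=o(1/(q\log q))$. Then
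\[
\hat\gamma(\hat\lambda)\le\big(z_{\delta/2}\,\sigma+o_{\PP}(1)\big)\|w\|_2 ,
\]
and $\PP(\tilde\lambda\le\hat\lambda_{\eps-u\omega})\to1$ for every $u>z_{\delta/2}\,\sigma$.
\end{theorem}

Part (a) has the full generality of \cite[Theorem 2]{lm}. The algorithm uses no mixing coefficients, and none appear in the leading term of (b). The mixing condition includes every rate $q^{-1-\zeta}$ with $\zeta>0$, and hence the stable Gaussian linear systems of \cite{lm}. Since $z_{\delta/2}\le\sqrt{2\log(1/\delta)}$ and $\sigma\le1/2$, the constant is at most a quarter of $\sqrt{8\log(1/\delta)}$. For miscoverage with $\eps=0.1$ and $\delta=0.05$, the two constants are about $0.59$ and $4.90$.

\begin{proof}[Proof of Theorem~\ref{thm:anchored}(a)]
Adjoin $U_{1:t}$ to $\F_t$, which leaves $r_t$ unchanged. Consider the martingale
\[
M_t=\sum_{n<s\le t}\theta_sw_s(r_s(a)-\ell_s(a)).
\]
We claim that $\PP(M_T>\gamma_0\mid\F_n)\le\delta-\delta'$. Given $\F_n$, the quantities $a$, $\hat\sigma$ and $\gamma_0$ are fixed. If the second term attains the minimum in $\gamma_0$, the Azuma--Hoeffding inequality bounds the probability by $\delta/2\le\delta-\delta'$.

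Otherwise, let $Q_t=\theta_tw_t^2(\ell_t(a)-\eps)^2\in[0,w_t^2]$. The definition of $\theta_t$ gives $\sum_tQ_t\le\hat\sigma^2\omega^2+c^2$. Also $\langle M\rangle_T\le\sum_t\E_{t-1}Q_t$ and $\sum_tw_t^4\le c^2\omega^2$. By the Azuma--Hoeffding inequality,
\[
\langle M\rangle_T\le v:=\hat\sigma^2\omega^2+c^2+c\omega\sqrt L
\]
except with probability $e^{-2L}\le\delta'$. Proposition~\ref{prop:reflect} with $h=c/\delta'$ bounds the probability of $\{M_T>\gamma_0,\langle M\rangle_T\le v\}$ by $(\delta-3\delta')+\delta'$. This proves the claim.

Next, for $0\le k\le K$ and $0\le s<2^k$, apply Proposition~\ref{prop:eb} to
\[
X_t=w_t\big(\ell_t(S_s)-\theta_t\ell_t(a)\big)\one\{t\in E_k\}.
\]
The radius $S_s$ is known before epoch $k$ begins. Thus $\E_{t-1}X_t$ is the same expression with $r_t$ in place of $\ell_t$. There are fewer than $2T$ pairs $(k,s)$, so all these bounds hold together except with probability $2T^2e^{-L}=\delta'$.

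Suppose that they hold and that $M_T\le\gamma_0$. For any $\lambda$ we have $r_t(\lambda)\le r_t(\lambda_k)$, and so
\begin{align*}
\bar R(\lambda)-\hat R(\lambda)
&\le\sum_k\Big(b_k(\lambda)+\sum_{t\in E_k}w_t\big(r_t(\lambda_k)-\ell_t(\lambda_k)\big)\Big)\\
&\le M_T+\sum_k\Big(b_k(\lambda)+3\sqrt{LV_k(\lambda)}+2cL\Big)\le\hat\gamma(\lambda).
\end{align*}
The two validity statements follow from $\hat R(\hat\lambda)\le\eps$, the definition of $\tilde\lambda$, and $\bar R(\infty)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchored}(b)]
For fixed $\zeta>0$, the choice $q=\lceil\zeta\sqrt m/\log m\rceil$ gives $q\log m+m\beta(q)=(\zeta+o(1))\sqrt m$. Optimizing over $q$, Proposition~\ref{prop:mix} therefore holds with
\begin{equation}\label{eq:W}
\E W\le o(\sqrt m)/s\qquad\text{whenever }N\le(m+1)^2,
\end{equation}
where the $o(\sqrt m)$ term depends only on $\beta$. For each $m$, choose $0=g_0<\dots<g_m=\infty$ with $R(g_i)=R(0)(1-i/m)$.

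\emph{Step 1: a crude uniform law.} Apply \eqref{eq:W} with $s=m^{-1/4}$ to the functions $\ell(\cdot,g_i)$ and $\ell(\cdot,g_i)^2$. Their means change by at most $2/m$ between neighboring grid points. By monotonicity, for deterministic $\alpha_t\in[0,1]$ and $j\in\{1,2\}$,
\begin{equation}\label{eq:ulln}
\sup_\lambda\Big|\sum_{t\le m}\alpha_t\big(\ell_t(\lambda)^j-\E_\Pi\ell(Z,\lambda)^j\big)\Big|=O_{\PP}(m^{3/4}).
\end{equation}
Taking $m=T$ and $\alpha_t=w_t/c$ gives $\sup_\lambda|\hat R-R|=O_{\PP}(T^{-1/4})$. Fix $u\ge0$ and let $\lambda'=\hat\lambda_{\eps-u\omega}$. The empirical risk is at most $\eps-u\omega$ at $\lambda'$ and exceeds that level to its left. Since $R$ is continuous and $R(0)>\eps$, we get the first of the estimates
\begin{equation}\label{eq:near}
R(\lambda')=\eps+O_{\PP}(T^{-1/4}),\qquad R(a)=\eps+O_{\PP}(T^{-1/8}).
\end{equation}
The second follows in the same way with $m=n$ and $\alpha_t=1$.

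\emph{Step 2: the variance budget suffices.} By monotonicity of the loss,
\[
|\E_\Pi(\ell(Z,\lambda)-\eps)^2-\sigma^2|\le2|R(\lambda)-\eps|\qquad\text{for all }\lambda .
\]
Combine this with \eqref{eq:near} and \eqref{eq:ulln}, first for $m=n$ and $\alpha_t=1$, then for $m=T$ and $\alpha_t=w_t^2/c^2$. We find
\[
\hat\sigma^2=\sigma^2+T^{-1/10}+O_{\PP}(T^{-1/8}),\qquad
\omega^{-2}\sum_{t\le T}w_t^2(\ell_t(a)-\eps)^2=\sigma^2+O_{\PP}(T^{-1/8}).
\]
Hence, with probability tending to one, $\theta_t=1$ for all $n<t\le T$. Both $c\omega\sqrt L$ and $(c/\delta')^2$ are $o(\omega^2)$, so $\gamma_0\le(z_{\delta/2}\sigma+o_{\PP}(1))\omega$.

\emph{Step 3: rounding is negligible.} Fix $k\ge1$ and use the grid $g_0,\dots,g_m$ with $m=2^k-1$. Apply Proposition~\ref{prop:mix} twice, with $s=1/2$ and $\alpha_t=1$. The first application is to the indicators $\one\{g_i<S_t\le g_j\}$ over $t\le m$, and yields $W$. The second is to the differences $\ell_t(g_i)-\ell_t(g_j)$ over $t\le2m+1$, and yields $W'$. In both cases $i<j$, and the mean under $\Pi$ is $R(g_i)-R(g_j)$.

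Given $\lambda$, let $[g_i,g_j]$ be the smallest grid interval containing $[\lambda_k,\lambda]$. None of $S_1,\dots,S_m$ lies in $(\lambda_k,\lambda]$. If $j>i+2$, then none lies in $(g_{i+1},g_{j-1}]$, and the first application gives $R(g_{i+1})-R(g_{j-1})\le2W/m$. In all cases, $R(g_i)-R(g_j)\le(2W+2)/m$. The second application then gives
\[
\sum_{t\in E_k}\big(\ell_t(\lambda_k)-\ell_t(\lambda)\big)\le\frac32(2m+1)\frac{2W+2}m+W'\le9(W+1)+W'.
\]
By \eqref{eq:W}, $\E\sup_\lambda b_k(\lambda)\le c\cdot o(2^{k/2})$ as $k\to\infty$, where the second factor does not depend on $T$. Since $b_0\le c$, summing over $k$ gives $\sup_\lambda\sum_kb_k(\lambda)=o_{\PP}(c\sqrt T)=o_{\PP}(\omega)$.

\emph{Step 4: the union bound is negligible.} The differences $\ell_t(\lambda')-\ell_t(a)$ all have the same sign. On the event of Step 2, it follows that
\[
\sum_kV_k(\lambda')\le c\Big(cn+\sum_kb_k(\lambda')+|\hat R(\lambda')-\hat R(a)|\Big)=O_{\PP}(T^{-9/8}).
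\]
By Cauchy--Schwarz, $\sum_k\sqrt{LV_k(\lambda')}=O_{\PP}(T^{-9/16}\log T)=o_{\PP}(\omega)$. Also $(K+1)cL=o(\omega)$.

Altogether, $\hat\gamma(\lambda')\le(z_{\delta/2}\sigma+o_{\PP}(1))\omega$. The case $u=0$ is the first claim. If $u>z_{\delta/2}\sigma$, then $\hat R(\lambda')+\hat\gamma(\lambda')\le\eps$ with probability tending to one, which gives the second.
\end{proof}

A method can pay for calibration by enlarging its sets, by reporting an error, or by doing some of each. The next result shows that the total cannot be reduced.

\begin{theorem}[Optimality of the constant]\label{thm:lower}
Assume \eqref{eq:eff} and $\sigma>0$. For each $T$, let $(\lambda^\dagger,\gamma^\dagger)$ be a possibly randomized function of $Z_{1:T}$ that is valid for every adapted process. If the data are iid from $\Pi$, then for all $u,u'\ge0$,
\[
\limsup_{T\to\infty}\PP\big(\lambda^\dagger\le\hat\lambda_{\eps-u\omega}\text{ and }\gamma^\dagger\le u'\omega\big)\le1+\delta-2\bar\Phi\Big(\frac{u+u'}\sigma\Big).
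\]
The right side is less than one whenever $u+u'<z_{\delta/2}\,\sigma$.
\end{theorem}

If validity is required only for iid data, the central limit theorem gives the constant $z_\delta\,\sigma$. In this sense, protection against arbitrary dependence costs exactly as much as halving $\delta$. At $\delta=0.05$ the margin grows by about $19\%$. The reason is that a process may stop being random at an unfavorable moment and replay a recording that looks random.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $x>u+u'$ and let $D_t(\lambda)=\sum_{s\le t}w_s(R(\lambda)-\ell_s(\lambda))$. Let $\tau$ be the first $t\le T$ with $D_t(\lambda_\star)\ge x\omega$, or $T$ if there is none. Put $H=\{D_\tau(\lambda_\star)\ge x\omega\}$. For iid data, the increments of $D_t(\lambda_\star)/\omega$ are independent, centered and bounded by $c/\omega\to0$, with total variance $\sigma^2$. The invariance principle for triangular arrays \cite{prokhorov} and the reflection principle give $\PP(H)\to2\bar\Phi(x/\sigma)$.

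For a fixed sequence $\mathbf z=(\mathbf z_1,\dots,\mathbf z_T)$, let $\PP_{\mathbf z}$ draw from $\Pi$ through time $\tau$ and set $Z_t=\mathbf z_t$ afterwards. In its natural filtration, $r_t=R$ for $t\le\tau$ and $r_t=\ell_t$ for $t>\tau$. Thus $\bar R=\hat R+D_\tau$. This function is nonincreasing, and it is determined by $Z_{1:T}$ without reference to $\mathbf z$. Averaging $\PP_{\mathbf z}$ over $\mathbf z\sim\Pi^{\otimes T}$ gives the iid law. Validity under every $\PP_{\mathbf z}$ therefore implies, for iid data,
\begin{equation}\label{eq:replay}
\PP\big(\hat R(\lambda^\dagger)+D_\tau(\lambda^\dagger)>\eps+\gamma^\dagger\big)\le\delta .
\end{equation}

From now on the data are iid. Let $\lambda'=\hat\lambda_{\eps-u\omega}$. Since $R$ is continuous, each $\ell_t$ is almost surely continuous at any given point. Each has countably many jumps, so by independence no two of them jump at the same point. The jumps of $\hat R$ are thus at most $c$. By \eqref{eq:near}, $\lambda'>0$ with probability tending to one, and then $\hat R(\lambda')\ge\eps-u\omega-c$.

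We next show that $D_\tau(\lambda')=D_\tau(\lambda_\star)+o_{\PP}(\omega)$. For small $\zeta>0$, choose $I=[\lambda^-,\lambda^+]$ with $R(\lambda^\pm)=\eps\mp\zeta$. The process $\sup_{\lambda\in I}|D_t(\lambda)-D_t(\lambda^-)|$ is a submartingale, so its mean at $\tau$ is at most its mean at $T$. Recall that $\ell_t(\lambda^-)-\ell_t(\lambda)=\PP(\lambda^-<S_t\le\lambda\mid Z_t)$. Jensen's inequality and symmetrization with independent signs $\chi_t$ give
\[
\E\sup_{\lambda\in I}|D_\tau(\lambda)-D_\tau(\lambda^-)|
\le2\,\E\sup_{\lambda\in I}\Big|\sum_{t\le T}\chi_tw_t\one\{\lambda^-<S_t\le\lambda\}\Big|\le4\omega\sqrt{2\zeta}.
\]
For the last step, condition on the $S_t$, sort them, and apply Doob's $L^2$ inequality. The interval $I$ contains $\lambda_\star$, and by \eqref{eq:near} it contains $\lambda'$ with probability tending to one. Letting $\zeta\to0$ proves the assertion.

Let $A$ be the event in the theorem. On $A\cap H$, monotonicity gives
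\[
\hat R(\lambda^\dagger)+D_\tau(\lambda^\dagger)\ge\hat R(\lambda')+D_\tau(\lambda')\ge\eps+(x-u-o_{\PP}(1))\,\omega ,
\]
while $\gamma^\dagger\le u'\omega$ and $u'<x-u$. By \eqref{eq:replay}, $\PP(A)+\PP(H)-1\le\PP(A\cap H)\le\delta+o(1)$. Let $T\to\infty$ and then $x\downarrow u+u'$.
\end{proof}

\section{Discussion}

The calibration error of RCPS along a trajectory can be controlled without any stability of the dynamics. When the noise is known to be regular, the algorithm of \cite{lm} attains the iid rate. When nothing is known, anchored RCPS remains valid, and on iid data it attains the best constant compatible with that validity. This gives a best-of-both-worlds result of the kind proposed in \cite{lm}.

The two guarantees cannot be merged into one error bound for $\hat\lambda$. Conditionally on the integer parts of $5^{T-t}\nu_t$, Example~\ref{ex:walk} is a system with deterministic inputs and iid uniform noise of width $5^{-T}$. It is therefore a mixture of $\frac13$-regular processes. Any error bound for $\hat\lambda$ that is computed from the data and is valid for all adapted processes must then be of constant order on some regular process.

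Several limitations remain. As in \cite{lm}, the next-step guarantee contains the discrepancy $\eta$, which must be bounded from knowledge of the system. Our target $\bar R$ also differs from the stationary risk $R$, whose estimation does depend on the speed of mixing. Finally, Theorem~\ref{thm:anchored}(a) holds at every sample size, but part (b) is asymptotic. The lower-order terms of $\hat\gamma$ have not been optimized and can dominate at moderate $T$.

\begin{thebibliography}{99}\small
\bibitem{vovk} V. Vovk, ``Conditional validity of inductive conformal predictors,'' \emph{ACML}, 2012.
\bibitem{bates} S. Bates, A. Angelopoulos, L. Lei, J. Malik, and M. I. Jordan, ``Distribution-free, risk-controlling prediction sets,'' \emph{J. ACM}, vol. 68, 2021.
\bibitem{lm} B. Lee and N. Matni, ``Single trajectory conformal prediction,'' arXiv:2406.01570, 2024.
\bibitem{oliveira} R. I. Oliveira, P. Orenstein, T. Ramos, and J. V. Romano, ``Split conformal prediction and non-exchangeable data,'' \emph{JMLR}, vol. 25, 2024.
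\bibitem{bp} R. F. Barber and A. Pananjady, ``Predictive inference for time series: why is split conformal effective despite temporal dependence?'' arXiv:2510.02471, 2025.
\bibitem{gibbs} I. Gibbs and E. Cand\`es, ``Adaptive conformal inference under distribution shift,'' \emph{NeurIPS}, 2021.
\bibitem{liang} J. Liang, Z. Ren, and Y. Chen, ``Optimal training-conditional regret for online conformal prediction,'' arXiv:2602.16537, 2026.
\bibitem{rst} A. Rakhlin, K. Sridharan, and A. Tewari, ``Sequential complexities and uniform martingale laws of large numbers,'' \emph{Probab. Theory Related Fields}, vol. 161, 2015.
\bibitem{km} V. Kuznetsov and M. Mohri, ``Discrepancy-based theory and algorithms for forecasting non-stationary time series,'' \emph{Ann. Math. Artif. Intell.}, vol. 88, 2020.
\bibitem{mh} P. Mineiro and S. Howard, ``Time-uniform confidence bands for the CDF under nonstationarity,'' arXiv:2302.14248, 2023.
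\bibitem{hzr} B. Hultberg, D. Zachariah, and A. H. Ribeiro, ``Anytime valid confidence bands for distribution functions,'' arXiv:2610.36149, 2026.
\bibitem{am} M. Austern and L. Mackey, ``Efficient concentration with Gaussian approximation,'' arXiv:2208.09922, 2022.
\bibitem{mr} D. Martinez-Taboada and A. Ramdas, ``Gaussian-efficient testing by betting on the mean of bounded data,'' arXiv:2608.21694, 2026.
\bibitem{rm} A. Ramdas and D. Martinez-Taboada, ``Gaussian-efficient nonasymptotic confidence sets for unbounded means,'' arXiv:2610.42058, 2026.
\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol. 22, 1994.
\bibitem{ossiander} M. Ossiander, ``A central limit theorem under metric entropy with $L_2$ bracketing,'' \emph{Ann. Probab.}, vol. 15, 1987.
\bibitem{vdg} S. van de Geer, ``Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes,'' \emph{Ann. Statist.}, vol. 23, 1995.
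\bibitem{bps} S. Ben-David, D. P\'al, and S. Shalev-Shwartz, ``Agnostic online learning,'' \emph{COLT}, 2009.
\bibitem{hrs} N. Haghtalab, T. Roughgarden, and A. Shetty, ``Smoothed analysis with adaptive adversaries,'' \emph{FOCS}, 2021.
\bibitem{massart} P. Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol. 18, 1990.
\bibitem{bolthausen} E. Bolthausen, ``Exact convergence rates in some martingale central limit theorems,'' \emph{Ann. Probab.}, vol. 10, 1982.
\bibitem{fgl} X. Fan, I. Grama, and Q. Liu, ``Exponential inequalities for martingales with applications,'' \emph{Electron. J. Probab.}, vol. 20, 2015.
\bibitem{yu} B. Yu, ``Rates of convergence for empirical processes of stationary mixing sequences,'' \emph{Ann. Probab.}, vol. 22, 1994.
\bibitem{ad} A. Agarwal and J. C. Duchi, ``The generalization ability of online algorithms for dependent data,'' \emph{IEEE Trans. Inform. Theory}, vol. 59, 2013.
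\bibitem{prokhorov} Yu. V. Prokhorov, ``Convergence of random processes and limit theorems in probability theory,'' \emph{Theory Probab. Appl.}, vol. 1, 1956.
\end{thebibliography}

\end{document}
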